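# A short proof that the relaxed Bellman operator preserves the optimal linear quadratic policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Bellman operator is obtained by exchanging expectation and infimum in the Bellman equation for $q$-functions. Martinelli, Gargiani and Lygeros showed that, for stochastic linear systems with quadratic cost, its fixed point is the optimal $q$-function plus an explicit constant. We derive this from one bias–variance identity, which shows that the exchange costs exactly the variance of the next optimal input. The derivation needs no quadratic ansatz, coefficient matching or fixed point theorem. We also make the uniqueness claim precise. It fails on the whole space of functions of quadratic growth, but holds among all functions that are bounded below and grow no faster than the optimal $q$-function.

*Key words:* Approximate dynamic programming, Optimal control, Linear programming, Stochastic systems

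## 1 Introduction

Dynamic programming describes the optimal cost of a control problem as a fixed point of the Bellman operator [2]. Since the work of Manne [9], linear programming (LP) has been one of the standard ways to compute it. When no model is available, it is convenient to work with $q$-functions, whose minimizers give the policy directly. For stochastic systems, the corresponding LP needs an auxiliary function and a second family of constraints, because the infimum sits inside an expectation [4,6].

Martinelli, Gargiani and Lygeros [11] move the infimum outside and obtain the *relaxed Bellman operator* and the *relaxed linear program* (RLP). Their main result [11, Thm. 3] is that, in the linear quadratic (LQ) case, this shifts the fixed point by a constant and leaves the policy unchanged. Their proof inserts a general positive definite quadratic into the fixed point equation, matches coefficients, and identifies the resulting matrix equation with the Riccati equation. Uniqueness is taken from Banach's theorem. The extension to affine systems [10, Prop. 3] follows the same steps, and we know of no other proof.

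The uniqueness claim needs a correction. It is stated in a space with a quadratically weighted sup-norm, whereas the contraction estimate [11, Prop. 1] is in the unweighted sup-norm. That estimate only excludes a second fixed point at bounded distance from the first, and the weighted space can indeed contain others. This phenomenon is known for the standard Bellman equation [3,13].

This note provides:

- A direct proof of the fixed point formula and of policy preservation, under the assumptions of [11] and without requiring the optimal $q$-function to be positive definite;
- Uniqueness in a class that contains all bounded perturbations of the optimal $q$-function. In the positive definite case treated in [11], it contains every function of the weighted space that is bounded below;
- Two scalar examples showing that neither of the bounds defining this class can be dropped.

The tools are classical. Completion of squares is standard in LQ control [1, Ch. 8], and the comparison with constant shifts is due to Blackwell [5]. Restricting to functions dominated by a multiple of the optimal cost, and comparing them with finite-horizon costs, follows Whittle [12], Hartley [8], and Yu and Bertsekas [14, §5.1]. No result of these works or of [10,11] is invoked in the proofs.

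## 2 The linear quadratic formulation

### 2.1 Stochastic optimal control

Let $\mathbf K=\mathbb R^{n_x}\times\mathbb R^{n_u}$ and $\gamma\in(0,1)$. For $z=(x,u)\in\mathbf K$, the next state and the stage cost are

$$x^+=y+\xi,\qquad y=Ax+Bu,\qquad \ell(x,u)=z^\top Lz .$$

The symbol $y$ keeps this meaning throughout.

**Assumption 1** ([11, Assump. 1]). *The noise is i.i.d. with mean zero and covariance $\Sigma$. Moreover, $L\succeq0$, $L_{uu}\succ0$, and $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable.*

For a measurable stationary policy $\pi$, let $q_\pi(x,u)$ be the expected value of $\sum_{k\ge0}\gamma^k\ell(x_k,u_k)$ when $(x_0,u_0)=(x,u)$ and $u_k=\pi(x_k)$ for $k\ge1$. Set $q^*=\inf_\pi q_\pi$ and $v^*(x)=\inf_\pi q_\pi(x,\pi(x))$. The standard Bellman operator is

$$\mathcal Fq(x,u)=\ell(x,u)+\gamma\,\mathbb E\big[\inf_w q(y+\xi,w)\big].$$

Like [11, Eqs. (22)–(24)], we start from the textbook solution of the unrelaxed problem, see e.g. [7]. It is often stated with a detectability hypothesis, so the Appendix recalls why Assumption 1 suffices.

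**Proposition 1** (classical). *The finite-horizon costs $q_k=\mathcal F^k0$ are quadratic and increase pointwise to*

$$q^*(x,u)=\ell(x,u)+\gamma\,\mathbb E\,v^*(y+\xi)=z^\top\begin{bmatrix}q^*_{xx}&q^*_{xu}\\ q^{*\top}_{xu}&q^*_{uu}\end{bmatrix}z+e^*. \tag{1}$$

*Here $q^*_{uu}\succ0$, and $v^*(x)=\min_uq^*(x,u)=x^\top Px+e^*$ with $P\succeq0$ and $e^*\ge 0$. The minimizer $\pi^*(x)=Gx$, where $G=-q^{*-1}_{uu}q^{*\top}_{xu}$, is an optimal policy.*

Writing $\|u\|_*^2=u^\top q^*_{uu}u$ and completing the square, we have

$$q^*(x,u)=v^*(x)+\|u-Gx\|_*^2. \tag{2}$$

### 2.2 The relaxed operator

Let $\mathcal S(\mathbf K)$ be the space of measurable functions with $\sup_z|q(z)|/(1+|z|^2)<\infty$. For $q\in\mathcal S(\mathbf K)$, the relaxed Bellman operator $\hat{\mathcal F}$ of [11] is given by

$$\hat{\mathcal F}_Lq(x,u,w)=\ell(x,u)+\gamma\,\mathbb E\,q(y+\xi,w),\qquad \hat{\mathcal F}q(x,u)=\inf_w\hat{\mathcal F}_Lq(x,u,w).$$

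The expectation is finite because $\xi$ has second moments. Both operators preserve pointwise inequalities, and adding a constant $a$ to $q$ adds $\gamma a$ to their values. The map $\hat{\mathcal F}_L$ is affine in $q$. Since $\inf\mathbb E\ge\mathbb E\inf$, we also have

$$\hat{\mathcal F}_Lq_k\ \ge\ \hat{\mathcal F}q_k\ \ge\ q_{k+1}. \tag{3}$$

We look for fixed points in the class

$$\mathcal C=\{q\in\mathcal S(\mathbf K)\ :\ -c\le q\le c\,(1+q^*)\ \text{ for some } c>0\}.$$

It contains every bounded measurable perturbation of $q^*$. If $P\succ0$, as is taken to be the case in [11], then $1+q^*$ is comparable to $1+|z|^2$ by (2). In that case $\mathcal C$ consists of all the functions in $\mathcal S(\mathbf K)$ that are bounded below.

## 3 Fixed point analysis

**Theorem 1.** *Under Assumption 1, the operator $\hat{\mathcal F}$ has exactly one fixed point in $\mathcal C$, namely*

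$$\hat q=q^*+\Delta e,\qquad \Delta e=\frac{\gamma\operatorname{Tr}\big(q^*_{xu}q^{*-1}_{uu}q^{*\top}_{xu}\Sigma\big)}{1-\gamma}\ \ge\ 0 .$$

*In particular, $\arg\min_u\hat q(x,u)=\pi^*(x)$ for every $x$.*

**Proof.** (i) *Fixed point.* By (2), (1) and $\mathbb E\,\xi=0$,

$$\begin{aligned}
\hat{\mathcal F}_Lq^*(x,u,w)&=q^*(x,u)+\gamma\,\mathbb E\|w-Gy-G\xi\|_*^2\\
&=q^*(x,u)+\gamma\|w-Gy\|_*^2+\gamma\,\mathbb E\|G\xi\|_*^2 .
\end{aligned}$$

The last term is $\gamma\operatorname{Tr}(G^\top q^*_{uu}G\Sigma)=(1-\gamma)\Delta e$, so $\Delta e\ge0$. Adding $\gamma\Delta e$ to both sides gives

$$\hat{\mathcal F}_L\hat q(x,u,w)=\hat q(x,u)+\gamma\|w-Gy\|_*^2. \tag{4}$$

Minimizing over $w$ yields $\hat{\mathcal F}\hat q=\hat q$. As a constant shift of $q^*$, the function $\hat q$ lies in $\mathcal C$ and has minimizer $\pi^*$.

(ii) *Uniqueness at bounded distance.* Let $q$ be a fixed point with $m=\sup|q-\hat q|<\infty$. Applying $\hat{\mathcal F}$ to $\hat q-m\le q\le\hat q+m$ gives $m\le\gamma m$. Hence $q=\hat q$.

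(iii) *Every fixed point $q\in\mathcal C$ is at bounded distance.* Take $c$ from the definition of $\mathcal C$. We claim that

$$q_k-c\gamma^k\ \le\ q\ \le\ (1+c)\,\hat q-c\,q_k+c\gamma^k\qquad\forall k\ge0. \tag{5}$$

This holds for $k=0$, since $q_0=0$ and $0\le q^*\le\hat q$. To pass from $k$ to $k+1$, apply $\hat{\mathcal F}$ to the left inequality and use (3). To the right inequality, apply the affine map $\hat{\mathcal F}_L$ at $w=Gy$. By (4) and (3),

$$q\le\hat{\mathcal F}_Lq\le(1+c)\,\hat q-c\,\hat{\mathcal F}_Lq_k+c\gamma^{k+1}\le(1+c)\,\hat q-c\,q_{k+1}+c\gamma^{k+1}.$$

Letting $k\to\infty$ in (5) gives $q^*\le q\le\hat q+c\,\Delta e$, so (ii) applies. ∎

Steps (i) and (ii) already give everything that the argument of [11] establishes, including the consequence of its contraction estimate. Step (iii) serves only to enlarge the uniqueness class, and it is the only step that uses the convergence $q_k\to q^*$.

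Step (i) also explains the constant. The relaxed operator must choose $w$ before the noise is observed. Its best choice is the mean $Gy$ of the optimal input $Gx^+$, and it pays the variance $\mathbb E\|G\xi\|_*^2$. This price does not depend on $(x,u)$, and its discounted sum over $k\ge1$ is $\Delta e$.

## 4 Uniqueness and the relaxed linear program

The class $\mathcal C$ cannot be replaced by $\mathcal S(\mathbf K)$ in Theorem 1. Both examples below are scalar, have $\gamma=1/4$, and satisfy Assumption 1 for any zero-mean noise of variance $\Sigma$.

**Example 1: the lower bound.** Let $y=2x+2u$ and $\ell=x^2/2+u^2$, so that $L\succ0$ and $P>0$. The function $q=u^2/2-xu$ satisfies

$$\hat{\mathcal F}q=\ell+\tfrac14\min_w\big(\tfrac12w^2-yw\big)=\ell-\tfrac12(x+u)^2=q .$$

It takes negative values, so it differs from $\hat q$. Moreover $|q|\le\ell\le\hat q$. Uniqueness therefore fails in every weighted sup-norm space that contains $\hat q$, whatever the weight.

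**Example 2: the upper bound.** Let $y=4x+2u$ and $\ell=u^2$, in the spirit of [3, Ex. 1.1]. The zero policy is optimal, so $\hat q=q^*=u^2$ and $P=0$. In particular, Assumption 1 alone does not imply $P\succ0$. The nonnegative function $q=u^2+3(2x+u)^2+4\Sigma$ is a second fixed point, because

$$\hat{\mathcal F}q=u^2+\tfrac14\min_w\big(w^2+3(2y+w)^2+16\Sigma\big)=u^2+\tfrac34y^2+4\Sigma=q .$$

Fixed points like the one in Example 1 do not affect the RLP. For a finite nonnegative measure $\mu$ with finite second moments, this is the program

$$\sup_{q\in\mathcal S(\mathbf K)}\int_{\mathbf K}q\,d\mu\qquad\text{s.t.}\quad q(x,u)\le\hat{\mathcal F}_Lq(x,u,w)\quad\forall(x,u,w). \tag{6}$$

**Proposition 2.** *Suppose that $P\succ0$ or that $\sqrt\gamma(A+BG)$ is Schur stable. Then every feasible point of (6) satisfies $q\le\hat q$. Consequently, $\hat q$ is the optimal solution of (6), unique up to $\mu$-null sets, and it is the only fixed point in $\mathcal S(\mathbf K)$ that is bounded below.*

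**Proof.** Feasibility means $q\le\hat{\mathcal F}q$.

(i) *Positive definite case.* Here $q\le c(1+q^*)$ for some $c>0$. The right inequality in (5) used only this bound and $q\le\hat{\mathcal F}q$, so $m=\sup(q-\hat q)$ is finite. Then $q\le\hat{\mathcal F}(\hat q+m)=\hat q+\gamma m$, which forces $m\le0$.

(ii) *Stable case.* By (4), the function $g=q-\hat q$ satisfies $g(x,u)\le\gamma\,\mathbb E\,g(y+\xi,Gy)$. Hence $g(z_0)\le\gamma^k\,\mathbb E\,g(z_k)$ along

$$z_{k+1}=Mz_k+(\xi_k,0),\qquad M=\begin{bmatrix}I\\G\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix}.$$

The matrices $M$ and $A+BG$ have the same nonzero eigenvalues, so $\gamma^j\|M^j\|^2=O(\rho^j)$ for some $\rho\in[\gamma,1)$. Therefore

$$\gamma^k\,\mathbb E|z_k|^2=\gamma^k|M^kz_0|^2+\gamma^k\sum_{j<k}\mathbb E|M^j(\xi,0)|^2=O(k\rho^k). \tag{7}$$

Since $g$ has quadratic growth, $g(z_0)\le0$.

In both cases $\hat q$ is feasible by (4), so it is the greatest feasible function. A fixed point in $\mathcal S(\mathbf K)$ is feasible, so it lies in $\mathcal C$ if it is bounded below, and Theorem 1 applies. ∎

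## 5 Conclusions

In the LQ setting, exchanging expectation and infimum adds the variance of the next optimal input to the cost of each step. The fixed point formula of [11] and the preservation of the optimal policy follow at once. The fixed point is unique in the class $\mathcal C$, though not in the whole weighted space. When $P\succ0$ or the discounted optimal closed loop is stable, it is nevertheless the solution of the RLP over that whole space.

## Appendix: the classical LQ solution

We recall the standard proof of Proposition 1, which does not involve the relaxed operator.

Let $\mathcal Q$ be the set of functions $z^\top Qz+e$ with $Q\succeq L$ and $e\ge0$. For such a function, $Q_{uu}\succeq L_{uu}\succ0$. Its minimum over the input is thus $x^\top P_Qx+e$, where $P_Q\succeq0$ depends continuously on $Q$. Hence

$$\mathcal Fq=\ell+\gamma\big(y^\top P_Q\,y+\operatorname{Tr}(P_Q\Sigma)+e\big),$$

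and $\mathcal F$ maps $\mathcal Q$ into itself, continuously in $(Q,e)$.

Since $q_1=\ell\ge q_0$, the functions $q_k$ increase, and they lie in $\mathcal Q$ for $k\ge1$. The recursion $q_\pi=\ell+\gamma\,\mathbb E\,q_\pi(x^+,\pi(x^+))$ gives $q_k\le q_\pi$ for every $\pi$, by induction. Stabilizability provides a linear policy with finite $q_\pi$, by the same estimate as (7). So $q_k$ increases to a finite limit $q_\infty\le q^*$. The coefficients of a quadratic are linear combinations of finitely many of its values, so they converge too. Thus $q_\infty\in\mathcal Q$ and $\mathcal Fq_\infty=q_\infty$.

Let $\pi^*(x)=\arg\min_uq_\infty(x,u)$. Iterating $q_\infty=\ell+\gamma\,\mathbb E\,q_\infty(x^+,\pi^*(x^+))$ and dropping the nonnegative remainder gives $q_\infty\ge q_{\pi^*}\ge q^*$. Hence $q_\infty=q_{\pi^*}=q^*$. Finally, every policy satisfies

$$q_\pi(x,\pi(x))\ge\min_uq^*(x,u)=q_{\pi^*}(x,\pi^*(x)).$$

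So $\pi^*$ is optimal, $v^*=\min_uq^*$, and (1) is the equation $q^*=\mathcal Fq^*$. ∎
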